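\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf When Does Kendall's Tau Detect a Functional Linear Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Kendall's Tau test of association between a random function and a scalar is consistent against functional linear models, and give exact conditions for curves with a finite basis expansion. For a fixed smooth basis and slope, the test is consistent for all regular score distributions if and only if the regression functional has a two-point quadrature formula. Without such a formula, Tau can vanish at every time point, and under heavy tails the response can even be independent of every value of the curve. For fixed independent scores in dimension three or more, the test is consistent for all bases and slopes if and only if the scores are Gaussian. When the curves are sparsely observed, normality is no longer enough. For any bounded number of observations per curve and any positive noise level, imputation by conditional expectation can erase, or reverse, a monotone association at almost every time point.
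\end{abstract}

\begin{center}{\section{INTRODUCTION}}\end{center}

A nonparametric test of association is usually adopted in the hope that it detects whatever a linear model would detect, and more. For two scalar variables, Kendall's Tau meets this hope: if $Y=bX+\varepsilon$ with $b\neq0$ and an independent error, then Tau has the sign of $b$. \cite{jadhav} carry the method over to a random function $X$. They compute Tau between $Y$ and $X(t)$ at each time $t$ and integrate its square. If the curves are sparsely observed, they first impute them by the conditional expectations of \cite{yao}. They argue that the test applies more widely than those built on the functional linear model, because a linear relation is a special monotone one. However, that model makes $Y$ monotone in an integral of the curve, whereas the test looks at one value of the curve at a time. It is therefore not clear that the test detects every functional linear model.

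For Pearson's covariance there is no difficulty. If $Y$ is uncorrelated with each $X(t)$, then it is uncorrelated with $\int X(t)\beta(t)dt$, and the cross covariance test of \cite{cardot} rests on this linearity. Kendall's Tau is not linear in its arguments. For elliptical distributions it is an arcsine of the correlation \citep{lindskog}, so the two coefficients vanish together. In work on variable screening in linear models, \cite{li} give further sufficient conditions, based on conditional symmetry, for them to vanish together. It is also well known that rank tests miss some alternatives; see \cite{bergsma} for Tau and \cite{grendar} for a general account of such blind spots. We are not aware of necessary and sufficient conditions for Tau to detect a linear model, or of any result on whether its signal survives imputation.

In this article, we answer the question in three ways. First, we fix the basis and the slope. The test is then consistent for all regular score distributions exactly when $\int X(t)\beta(t)dt$ can be computed from two evaluations of the curve. For example, if the signal is the average of a random polynomial, detection is guaranteed up to degree three and can fail from degree four onwards, even without error. With heavy tails, such a model can satisfy the very null hypothesis of the test. Second, we fix independent scores, as in the simulations of \cite{jadhav}. Consistency for all bases and slopes then characterizes the normal distribution. Third, we show that the sparse version of the test can fail even for jointly Gaussian data, where the association is monotone at almost every time point and the imputation formula is exact.

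The article proceeds as follows. Section 2 states the results, first for fully observed and then for sparsely observed curves. Section 3 works out examples with monomial bases, Fourier bases and exponential scores. Section 4 discusses the scope of the findings. All the theorems are proved in the Appendix.

\begin{center}{\section{METHODOLOGY}}\end{center}

\subsection{Functional Data}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X\in L^2(I)$ and $I=[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, and $|a|$ and $a\cdot b$ for their Euclidean counterparts. A prime marks an independent copy, a dot over a function marks its derivative, and $\mathcal I$ is the indicator function. The statistic of \cite{jadhav} is $T=\|U_n\|^2$, where
\[
U_n(t)=\binom n2^{-1}\sum_{i<j}\mathcal I[(Y_i-Y_j)(X_i(t)-X_j(t))>0]-0.5 .
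\]
To calibrate it, put $W_i(t)=n^{-1}\sum_j\mathcal I[(Y_i-Y_j)(X_i(t)-X_j(t))>0]-0.5$, and let $\widehat\lambda_1\geq\widehat\lambda_2\geq\dots$ be the eigenvalues of $\mathcal C_w=n^{-1}\sum_i\langle W_i,\cdot\rangle W_i$. Let $z_\alpha$ be the upper $\alpha$ quantile of $\sum_{k\leq d}\widehat\lambda_k\zeta_k^2$, where the $\zeta_k$ are independent standard normal variables and $d\geq1$ may depend on the data. With the usual normalization of a U-statistic of degree two, the test rejects
\begin{equation}\label{null}
H_0:\ Y \text{ is independent of } X(t) \text{ for each } t\in I
\end{equation}
when $nT/4>z_\alpha$. We fix $\alpha\in(0,1)$ and call the test consistent if its power tends to one.

The alternatives of interest are
\begin{equation}\label{model}
X(t)=\sum_{k=1}^p\xi_k\rho_k(t)=\rho(t)\cdot\xi,\qquad Y=\langle X,\beta\rangle+\varepsilon=b\cdot\xi+\varepsilon,
\end{equation}
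where $\beta\in L^2(I)$ and $b_k=\langle\rho_k,\beta\rangle$. We call $\rho$ the basis, $\xi$ the scores and $\beta$ the slope. The following condition is in force throughout this subsection.

\begin{assumption}\label{a1}
The functions $\rho_1,\dots,\rho_p$ are continuous, linearly independent and have no common zero, and $b\neq0$. The vector $\xi$ has a density on $\mathbb R^p$. The error $\varepsilon$ is independent of $\xi$.
\end{assumption}

No moments are required, and $\varepsilon=0$ is allowed. The population version of $2U_n(t)$ is
\[
\tau(t)=E[\sgn(Y-Y')\sgn(X(t)-X'(t))].
\]
Standard arguments, given in the Appendix, show that the test is consistent against \eqref{model} if and only if $\tau$ is not identically zero.

We first fix the basis and let the distribution of the scores vary.

\begin{assumption}\label{a2}
The function $\rho$ is infinitely differentiable on $I$. The vectors $\rho(s),\rho(t)$ are linearly independent for $s\neq t$, and so are $\rho(t),\dot\rho(t)$ for every $t$. For a periodic basis, $I$ is read as a circle.
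\end{assumption}

The monomial basis with $p\geq2$ and the Fourier basis with $p\geq3$ satisfy this assumption. We say that the slope has a \emph{two-point formula} if, for some $s,t\in I$ and $c_1,c_2\in\mathbb R$,
\begin{equation}\label{two}
b=c_1\rho(s)+c_2\rho(t)\qquad\text{or}\qquad b=c_1\rho(t)+c_2\dot\rho(t).
\end{equation}
In other words, $\langle X,\beta\rangle$ equals $c_1X(s)+c_2X(t)$, or its limiting form $c_1X(t)+c_2\dot X(t)$ in which the two points have merged. We call a score distribution \emph{regular} if its density is bounded by a multiple of $(1+|x|)^{-p-1}$.

\begin{theorem}\label{thm1}
Fix a basis satisfying Assumption \ref{a2}, a slope and an error distribution.
\begin{enumerate}
\item[(a)] If the slope has a two-point formula, the test is consistent for every regular score distribution.
\item[(b)] If it has none, then for every $q>0$ there is a regular score distribution with $E\|X\|^q<\infty$ and $\tau(t)=0$ for all $t\in I$. Moreover, $\langle X,\beta\rangle$ can be given any distribution with bounded density and bounded support.
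\end{enumerate}
\end{theorem}

Since the distributions of the signal and of the error are both prescribed in (b), the failure occurs at every positive value of the coefficient of determination, including one.

\begin{remark}
The vectors in \eqref{two} depend smoothly on at most four parameters. Hence, for any basis satisfying Assumption \ref{a2} with $p\geq5$, part (b) applies to Lebesgue almost every $b$.
\end{remark}

One may hope to repair the test by replacing Tau with a coefficient that detects all bivariate dependence, such as that of \cite{bergsma}. The next result shows that, without a moment condition, no such replacement succeeds.

\begin{theorem}\label{thm2}
Fix a basis satisfying Assumption \ref{a2}, a slope with no two-point formula and an error distribution. Then there is a score density under which \eqref{model} satisfies the null hypothesis \eqref{null}. Again, $\langle X,\beta\rangle$ can be given any distribution with bounded density and bounded support. Any model \eqref{model} that satisfies \eqref{null} has $E\|X\|=\infty$.
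\end{theorem}

Thus $Y$ can be an exact linear functional of a smooth curve and yet be independent of each of its values. The construction uses the known fact that the location of a projection of a Cauchy vector need not be linear in the direction \citep{ferguson}. Related ideas give sums whose location is not determined by lower dimensional margins \citep{chen,puccetti,whitmeyer}. Here the location has to be prescribed along a whole curve of directions, and a two-point formula is the only obstacle to doing so.

We next fix the distribution of the scores and let the basis and the slope vary, subject only to Assumption \ref{a1}.

\begin{theorem}\label{thm3}
Let $p\geq3$, and fix the distributions of $\xi$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] Suppose that $\xi_1,\dots,\xi_p$ are independent. The test is consistent for every basis and slope if and only if every $\xi_k$ is normal.
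\item[(b)] Suppose that $\varepsilon=0$, and allow dependent scores. The test is consistent for every basis and slope if and only if, for some invertible matrix $A$, the direction of $A(\xi-\xi')$ is uniform on the unit sphere.
\end{enumerate}
\end{theorem}

Part (b) is a converse to the arcsine formula. Its proof shows that if having zero Tau with $b\cdot\xi$ is a linear property for every $b$, then the arcsine formula holds for all linear combinations of the scores. This is a rank analogue of the characterization of spherical distributions through conditional means by \cite{eaton}. The passage from an orthogonality relation to an inner product follows the idea of \cite{kakutani}, and the last step in part (a) is a theorem of \cite{letac}.

\begin{remark}
The restriction $p\geq3$ is necessary. For $p\leq2$ every $b$ has the first form in \eqref{two}, and for that form the proof of Theorem \ref{thm1}(a) uses only Assumption \ref{a1}.
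\end{remark}

\subsection{Sparsely observed Functional Data}

Suppose now that the $i$th curve is seen only through $G_{ij}=X_i(T_{ij})+e_{ij}$, $j=1,\dots,N_i$.

\begin{assumption}\label{a3}
The $N_i$ are copies of a bounded, positive, integer valued variable $N$. The $T_{ij}$ are uniform on $I$, and the $e_{ij}$ are centered normal with variance $\sigma^2>0$. All these variables are independent of each other and of the pairs $(Y_i,X_i)$.
\end{assumption}

For a Gaussian process, the predictor of \cite{yao} is the conditional expectation $\widetilde X_i(t)$ of $X_i(t)$ given $N_i$ and the pairs $(T_{ij},G_{ij})$. The sparse statistic $\widetilde T$ of \cite{jadhav}, and its critical value, are obtained by putting $\widetilde X_i$ in place of $X_i$. Let $\widetilde\tau(t)$ be Kendall's Tau between $Y$ and $\widetilde X(t)$.

\begin{theorem}\label{thm4}
Fix any $\sigma^2$ and any distribution of $N$ satisfying Assumption \ref{a3}, and let $\varepsilon$ be centered normal with any variance $\sigma_\varepsilon^2\geq0$. There are a centered Gaussian process $X$ of rank four, with infinitely differentiable paths and $1/2\leq E\|X\|^2\leq2$, and a slope $\beta$ with $var\langle X,\beta\rangle=1$, such that $Y=\langle X,\beta\rangle+\varepsilon$ satisfies
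\[
\tau(t)\neq0\quad\text{and}\quad\widetilde\tau(t)=0\qquad\text{for all } t\notin\{0,\tfrac14,\tfrac12,\tfrac34,1\}.
\]
In particular, the test based on $T$ is consistent and the test based on $\widetilde T$ is not. There is also a model with the same specifications in which $\tau(t)\widetilde\tau(t)<0$ at all these points.
\end{theorem}

In this theorem $(Y,X(t))$ is bivariate normal with nonzero correlation. The model therefore belongs to the monotone alternative for which the test was designed. The source of the failure is that $\widetilde X$ is Gaussian only conditionally on the observation times. Tau normalizes each pair of subjects by its own conditional standard deviation, and this reweighting of the designs can change the sign of the association.

\begin{center}{\section{EXAMPLES}}\end{center}

The following cases use the bases and the exponential scores from the simulations of \cite{jadhav}. All the calculations are exact.

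\medskip\noindent
\underline{Case 1}: Take the monomials $1,t,\dots,t^{p-1}$ and any slope $\beta\geq0$ with $\|\beta\|>0$. If $2\leq p\leq4$, the two-point Gauss rule for the weight $\beta$ is a two-point formula, since it is exact for cubics. If $p\geq5$, a formula with nodes $s_1,s_2$, distinct or merged, gives the value zero to $(t-s_1)^2(t-s_2)^2$, whose integral against $\beta$ is positive. Hence the test is consistent for all regular score distributions if and only if $p\leq4$. By Theorem \ref{thm2}, there is a random quartic whose integral is uniform on $[0,1]$ and independent of each of its values on $I$.

\medskip\noindent
\underline{Case 2}: Take the Fourier basis $1,\sqrt2\sin2\pi t,\sqrt2\cos2\pi t,\dots$. If $p=3$, every slope has a two-point formula, because a two dimensional subspace containing $b$ and $(1,0,0)$ is spanned by $\rho(t)$ and $\rho(t+1/2)$ for some $t$. If $p\geq5$, no nonzero slope $\beta\geq0$ has one, by the argument of Case 1 applied to $\sin^2\pi(t-s_1)\sin^2\pi(t-s_2)$.

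\medskip\noindent
\underline{Case 3}: Let $\xi_1,\xi_2,\xi_3$ be independent exponential variables with a common rate, which we may take to be one, and let $Y=\xi_1+\xi_2+\xi_3$. The differences $D_k=\xi_k-\xi_k'$ are Laplace variables, and $P(|D_1+D_2|>y)=(1+y/2)e^{-y}$. The symmetric ratio $R=(D_1+D_2)/D_3$ therefore satisfies $P(|R|>x)=(2+3x)/\{2(1+x)^2\}$. For $x>0$, Tau between $Y$ and $\xi_1+\xi_2-x\xi_3$ is
\[
1-2P(-1<R<x)=\frac{2+3x}{2(1+x)^2}-\frac38 .
\]
It vanishes at $x=1+\sqrt{8/3}$, whereas the covariance vanishes at $x=2$. At the former value, the three permutations of $(1,1,-x)$ are linearly independent. They give three variables that have zero Tau with $Y$, although their sum is $(2-x)Y$. Proposition \ref{prop3} joins these three vectors by a basis with $\tau\equiv0$.

\medskip\noindent
\underline{Case 4}: The linear designs simulated by \cite{jadhav} avoid these failures for a simple reason. Their scores are independent, $b_k>0$ and $\rho_k(0)\geq0$ for all $k$, and $\rho_1(0)>0$. Both signs in the definition of $\tau(0)$ are then nondecreasing functions of the independent differences $\xi_k-\xi_k'$ and $\varepsilon-\varepsilon'$. Given $\xi_1-\xi_1'$, they have nonnegative covariance by the inequality of \cite{harris}. Both conditional means have the sign of $\xi_1-\xi_1'$, as for the function $g$ in the Appendix. Hence $\tau(0)>0$.

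\begin{center}{\section{Conclusion}}\end{center}

We have determined when the functional Kendall's Tau test is guaranteed to detect a linear model. The guarantee can come from the slope, through a two-point formula, or from the scores, which must then be Gaussian if they are independent and $p\geq3$. The second guarantee does not survive sparse imputation. The test is thus a complement to tests based on the linear model and does not subsume them. For fully observed curves, the population signal can be restored by replacing the pointwise sign with the spatial sign $(X-X')/\|X-X'\|$. Indeed, the function $E[\sgn(Y-Y')(X-X')/\|X-X'\|]$ has a positive inner product with $\beta$ in every model \eqref{model}. The price is the loss of invariance under pointwise monotone transformations.

The scope of the results should be kept in mind. The negative statements exhibit exact cancellations, and do not say how often data come close to one. The scores built in Theorem \ref{thm1}(b) are in general dependent, while the basis built in Theorem \ref{thm3} is adapted to the scores and is only shown to be continuous. We have not characterized consistency when both the basis and independence of the scores are prescribed. Finally, Theorem \ref{thm4} concerns the statistic $\widetilde T$, which uses the true mean and covariance. We make no claim about the additional fluctuations caused by estimating them.

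\begin{center}{\section*{Appendix}}\end{center}

We begin with three results that are used repeatedly. The letter $C$ denotes a finite constant that may change from line to line.

\begin{proposition}\label{prop1}
Let $X$ be any random function with continuous paths, and suppose that $Y$ and $X(t)$ have continuous distributions for almost every $t$. If $\|\tau\|>0$, the power of the test tends to one. If $\|\tau\|=0$ and $(X(t),Y)$ has a joint density for almost every $t$, the upper limit of the power is less than one.
\end{proposition}

\noindent\textbf{Proof}\\
We have $EU_n=\tau/2$ and $E\|U_n-\tau/2\|^2=O(1/n)$. Since $|W_i|\leq1/2$, the $\widehat\lambda_k$ sum to at most $1/4$, and $z_\alpha\leq1/(4\alpha)$ by Markov's inequality. This proves the first claim.

Let $\|\tau\|=0$, and put
\[
V_i(t)=P\{(Y_i-Y')(X_i(t)-X'(t))>0\mid Y_i,X_i\}-0.5 .
\]
Hoeffding's decomposition gives $E\|U_n-2n^{-1}\sum_iV_i\|^2=O(n^{-2})$. By the central limit theorem in $L^2(I)$, $nT/4$ converges in distribution to $\|\Gamma\|^2$, where $\Gamma$ is centered Gaussian with the covariance operator $\mathcal C$ of $V_1$. Also $E\|W_i-V_i\|^2=O(1/n)$. Hence $\mathcal C_w\to\mathcal C$ in Hilbert-Schmidt norm, and $\widehat\lambda_1$ tends to the largest eigenvalue $\lambda_1$ of $\mathcal C$, both in probability.

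We check that $\lambda_1>0$; see \cite{pinelis} for more general conditions. Fix $t$ such that $(X(t),Y)$ has a density. Let $F$ be its distribution function, $F_1,F_2$ the margins, $f_1$ the density of $F_1$, and $F(y\mid x)$ the conditional distribution function. Then $V_1(t)$ is the value at $(X_1(t),Y_1)$ of $2F(x,y)-F_1(x)-F_2(y)+0.5$. This function is absolutely continuous in $x$, with derivative $f_1(x)\{2F(y\mid x)-1\}$, and the derivative vanishes almost everywhere on the zero set of the function. So $V_1(t)=0$ almost surely would force $F(Y\mid X(t))=1/2$ almost surely. This is impossible, because that variable is uniform.

Finally, $z_\alpha\geq\widehat\lambda_1x_\alpha$, where $x_\alpha$ is the upper $\alpha$ quantile of $\zeta_1^2$. The upper limit of the power is thus at most $P(\|\Gamma\|^2\geq\lambda_1x_\alpha/2)$. This is less than one, since a centered Gaussian measure charges every ball around the origin. \hfill$\square$

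\medskip
From here until the proof of Theorem \ref{thm4}, Assumption \ref{a1} holds. Put $D=\xi-\xi'$ and $g(x)=E\sgn(x+\varepsilon-\varepsilon')$. The function $g$ is odd and nondecreasing, tends to one at infinity, and satisfies $g(x)\geq P(|\varepsilon-\varepsilon'|<x)>0$ for $x>0$. Define
\[
K(a,b)=E[\sgn(a\cdot D)\,g(b\cdot D)],\qquad\text{so that}\qquad\tau(t)=K(\rho(t),b).
\]
By dominated convergence, $K(\cdot,b)$ is continuous away from the origin.

\begin{proposition}\label{prop2}
Let $b\neq0$. For every $a$, the function $x\mapsto K(a-xb,b)$ has a unique zero $m_b(a)$, is positive to the left of it and is negative to the right of it. The function $m_b$ is continuous outside the line $\mathbb Rb$, and
\begin{equation}\label{equi}
m_b(ca+sb)=c\,m_b(a)+s\qquad\text{for all } c,s\in\mathbb R .
\end{equation}
If $a\notin\mathbb Rb$, there is $c_0>0$ such that
\begin{equation}\label{lower}
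|K(a+sb,b)-K(a,b)|\geq c_0|s|\qquad\text{for }|s|\leq1 .
\end{equation}
\end{proposition}

\noindent\textbf{Proof}\\
We have
\[
K(a-xb,b)=E\Big[|g(b\cdot D)|\,\sgn\Big(\frac{a\cdot D}{b\cdot D}-x\Big)\Big],
\]
so $m_b(a)$ is a weighted median of pairwise slopes, as in \cite{sen}. If $a=cb$, the sign of this expression is that of $c-x$.

Let $a\notin\mathbb Rb$. The expression is then continuous and nonincreasing in $x$, with limits of opposite signs. If $f$ is the density of $\xi$, the density of $D$ is at least $\int\min\{f(z),1\}\min\{f(z+\cdot),1\}dz$, which is continuous and positive at the origin. So $(a\cdot D,b\cdot D)$ has a density bounded below on some square $[-\eta,\eta]^2$. For $|s|\leq1$, consider the event that $\eta/2\leq b\cdot D\leq\eta$ and that $a\cdot D/b\cdot D$ lies between $0$ and $-s$. Its probability is at least a positive multiple of $|s|$, and on it $|g(b\cdot D)|\geq g(\eta/2)$. This proves \eqref{lower}. Applying \eqref{lower} at each $a-xb$ shows that the expression is strictly decreasing in $x$.

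The strict change of sign and the continuity of $K$ give the continuity of $m_b$. Identity \eqref{equi} follows from uniqueness and from $K(ca,b)=\sgn(c)K(a,b)$. \hfill$\square$

\medskip
In model \eqref{model} the function $\tau$ is continuous. Also, $\tau(t)=0$ implies $\rho(t)\notin\mathbb Rb$, in which case $(X(t),Y)$ has a density. By Proposition \ref{prop1}, the test is therefore consistent if and only if $\tau\not\equiv0$.

\begin{proposition}\label{prop3}
Let $p\geq3$, $b\neq0$ and $\mathcal Z_b=\{a:K(a,b)=0\}$. If $m_b$ is linear, then $\mathcal Z_b$ is a hyperplane, and $\tau\not\equiv0$ in every model \eqref{model} with this $b$. Otherwise $\mathcal Z_b$ spans $\mathbb R^p$, and there are a basis and a slope with this $b$ and with $\tau\equiv0$.
\end{proposition}

\noindent\textbf{Proof}\\
We have $\mathcal Z_b=\{m_b=0\}$ and $m_b(b)=1$. The first claim follows, because the values of a basis span $\mathbb R^p$. Next, $a-m_b(a)b\in\mathcal Z_b$ for every $a$. If a nonzero vector $c$ is orthogonal to $\mathcal Z_b$, then $c\cdot a=m_b(a)\,c\cdot b$ for all $a$, so $c\cdot b\neq0$ and $m_b$ is linear. Hence $\mathcal Z_b$ spans $\mathbb R^p$ when $m_b$ is not linear.

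The set $\mathcal Z_b\setminus\{0\}$ is the image of $\{a\neq0:a\cdot b=0\}$ under the continuous map $a\mapsto a-m_b(a)b$. As $p\geq3$, it is path connected. Let $\rho$ be a path in it through $p$ linearly independent points. Its coordinates are linearly independent and have no common zero. Their Gram matrix is invertible, so some linear combination $\beta$ of them satisfies $\langle\rho_k,\beta\rangle=b_k$ for all $k$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm1}(a)}:

Suppose that $\tau\equiv0$, so that $m_b(\rho(t))=0$ for all $t$. If $b=c_1\rho(s)+c_2\rho(t)$, then \eqref{equi} gives
\[
0=m_b(c_1\rho(s))=m_b(b-c_2\rho(t))=1,
\]
a contradiction. It remains to treat $b=c_1\rho(t)+c_2\dot\rho(t)$ with $c_2\neq0$.

If $x=z-z'$, one of $|z|,|z'|$ is at least $|x|/2$. For regular scores, the density of $D$ is therefore at most $C(1+|x|)^{-p-1}$, and $D/|D|$ has a bounded density on the sphere. The set of directions on which two linear forms have different signs has measure proportional to the angle between the forms. Thus $K(\cdot,b)$ is locally Lipschitz away from the origin. For $t+s\in I$ and $s\to0$,
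\[
\rho(t+s)=(1-sc_1/c_2)\{\rho(t)+(s/c_2)b+O(s^2)\}.
\]
It follows that $\tau(t+s)=K(\rho(t)+(s/c_2)b,b)+O(s^2)$. Since $K(\rho(t),b)=0$, inequality \eqref{lower} shows that $\tau(t+s)\neq0$ for small $s\neq0$, again a contradiction. \hfill$\square$

\medskip
The next result is the common starting point for Theorems \ref{thm1}(b) and \ref{thm2}. Put $r=p-1$ and identify the orthogonal complement of $b$ with $\mathbb R^r$. Write $\rho(t)=v(t)+h(t)b$ with $v(t)\in\mathbb R^r$.

\begin{proposition}\label{prop4}
Suppose that Assumption \ref{a2} holds and that there is no two-point formula. Then $v$ has no zero, and there is a function $H$ on $\mathbb R^r$, infinitely differentiable away from the origin, such that $H(s\omega)=sH(\omega)$ for all real $s$ and $H(v(t))=h(t)$ for all $t$.
\end{proposition}

\noindent\textbf{Proof}\\
Suppose that $v(s)$ and $v(t)$ are linearly dependent for some $s\neq t$. Then a nontrivial combination of $\rho(s)$ and $\rho(t)$ is a multiple of $b$. This multiple is nonzero by Assumption \ref{a2}, which yields a two-point formula. So $v(s)$ and $v(t)$ are linearly independent, and in the same way so are $v(t)$ and $\dot v(t)$.

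Hence $u=v/|v|$ is a smooth embedding of $I$ in the unit sphere, and the compact sets $u(I)$ and $-u(I)$ are disjoint. By a partition of unity, there is a smooth function $H_0$ on the sphere that equals $h(t)/|v(t)|$ at $u(t)$ and vanishes on $-u(I)$. Put $H(\omega)=H_0(\omega)-H_0(-\omega)$ on the sphere, and extend by homogeneity. \hfill$\square$

\medskip
Let $S$ have the distribution prescribed for $\langle X,\beta\rangle$. We shall choose a small $\delta>0$ and the conditional density of a vector $Z\in\mathbb R^r$ given $S$, and put $\xi=\delta^{-1}Z+Sb/|b|^2$. Then $b\cdot\xi=S$ and, with $u=v/|v|$,
\begin{equation}\label{rep}
X(t)=\delta^{-1}|v(t)|\,\{u(t)\cdot Z+\delta H(u(t))S\}.
\end{equation}
Fourier transforms are defined by $\widehat f(\omega)=\int e^{i\omega\cdot z}f(z)dz$.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm1}(b)}:

Let $\varphi(z)\propto(1+|z|^2)^{-(r+\nu)/2}$ be a spherical Student density with $\nu>\max(q,2)$. Its projections on unit vectors have a common density $\varphi_1$. This is a scale mixture of centered normal densities, so $\widehat\varphi_1>0$.

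Fix a nonzero smooth odd function $\chi$ with compact support in $\mathbb R\setminus\{0\}$, nonnegative on $(0,\infty)$. Let $k$ be the real odd Schwartz function with $\widehat k=i\chi$. For a smooth odd function $c$ on the unit sphere, let $\psi_c$ be the real odd Schwartz function on $\mathbb R^r$ with
\[
\widehat\psi_c(\omega)=i\,c(\omega/|\omega|)\,\chi(|\omega|).
\]
If $c\to0$ uniformly with all its derivatives, then $\psi_c\to0$ in the Schwartz space, and so $\sup|\psi_c|/\varphi\to0$. For $c$ small in this sense, $\varphi+y\psi_c$ is a probability density bounded by $2\varphi$ for every $y$ in the support of $S$. We take it as the density of $Z$ given $S=y$. The score distribution is then regular, since $r+\nu\geq p+1$, and $E\|X\|^q<\infty$.

For a unit vector $u$ we have $\widehat\psi_c(su)=c(u)\widehat k(s)$ for all real $s$. So, given $S=y$, the projection $u\cdot Z$ has density $\varphi_1+y\,c(u)k$. Define
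\begin{align*}
J(w,y,y')&=\iint\sgn(x-x'+w)\,\{\varphi_1(x)+yk(x)\}\{\varphi_1(x')+y'k(x')\}\,dx\,dx',\\
\Phi(x_1,x_2)&=E\big[g(S-S')\,J\big(x_1(S-S'),x_2S,x_2S'\big)\big].
\end{align*}
Conditioning on $S$ and $S'$ in \eqref{rep} gives
\begin{equation}\label{scalar}
\tau(t)=\Phi\big(\delta H(u(t)),\,c(u(t))\big).
\end{equation}

The function $J$ is smooth in $w$ and polynomial in $y,y'$. As $S$ is bounded, $\Phi$ is smooth. Since $\varphi_1$ is even and $k$ is odd, $\Phi(-x_1,-x_2)=-\Phi(x_1,x_2)$, and in particular $\Phi(0,0)=0$. Further,
\[
\frac{\partial\Phi}{\partial x_2}(0,0)=E[g(S-S')(S-S')]\iint\sgn(x-x')k(x)\varphi_1(x')\,dx\,dx' .
\]
The expectation is positive. By the formula $\sgn x=\pi^{-1}\int s^{-1}\sin(sx)ds$, the double integral equals $\pi^{-1}\int s^{-1}\chi(s)\widehat\varphi_1(s)ds$, which is also positive.

The implicit function theorem now gives a smooth function $c_*$ near zero with $c_*(0)=0$ and $\Phi(x,c_*(x))=0$. It is odd, by local uniqueness. Take $c=c_*(\delta H)$ on the sphere. This function is smooth and odd, and tends to zero with all its derivatives as $\delta\to0$. For small $\delta$ it is therefore admissible, and \eqref{scalar} gives $\tau\equiv0$. \hfill$\square$

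\medskip\noindent
\textbf{Proof of Theorem \ref{thm2}}:

For $|\vartheta|\leq1$, let $f_\vartheta$ be the inverse Fourier transform of $\exp\{-|\omega|-i\vartheta H(\omega)\}$. It is real because $H$ is odd, and $f_0(z)\propto(1+|z|^2)^{-(r+1)/2}$ is the spherical Cauchy density. We claim that
\begin{equation}\label{cauchy}
|f_\vartheta(z)-f_0(z)|\leq C|\vartheta|(1+|z|)^{-r-1}.
\end{equation}

Let $Q(\omega)=e^{-|\omega|}(e^{-i\vartheta H(\omega)}-1)$. The derivatives of order $j$ of $|\omega|$ and of $H$ are $O(|\omega|^{1-j})$. By the product and chain rules, those of $Q$ are bounded by $C_j|\vartheta||\omega|^{1-j}e^{-|\omega|/2}$, for each $j\geq0$. The case $j=0$ proves \eqref{cauchy} for $|z|\leq1$.

For $|z|>1$, take a fixed smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two, and evaluate it at $|z|\omega$ to split $Q$ into two parts. The part supported in $|\omega|\leq2/|z|$ has $L^1$ norm at most $C|\vartheta||z|^{-r-1}$. The other part is supported in $|\omega|\geq1/|z|$ and obeys derivative bounds of the same form as $Q$, uniformly in $z$. After $r+2$ integrations by parts in the direction of $z$, its contribution is at most
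\[
C|\vartheta||z|^{-r-2}\int_{|\omega|\geq1/|z|}|\omega|^{-r-1}d\omega\leq C|\vartheta||z|^{-r-1}.
\]
This proves \eqref{cauchy}. For small $|\vartheta|$, the function $f_\vartheta$ is thus positive and integrable. By Fourier inversion, it is a probability density with characteristic function $\exp\{-|\omega|-i\vartheta H(\omega)\}$.

Take $\delta$ small, and let $Z$ have density $f_{\delta y}$ given $S=y$. For a unit vector $u$, the conditional characteristic function of $u\cdot Z+\delta H(u)S$ is
\[
\exp\{-|s|-i\delta yH(su)+is\delta H(u)y\}=e^{-|s|},
\]
which does not involve $y$. By \eqref{rep}, each $X(t)$ is independent of $S$. As $\varepsilon$ is independent of $\xi$, each $X(t)$ is independent of $Y=S+\varepsilon$.

For the last claim, suppose that \eqref{null} holds and $E\|X\|<\infty$, which is equivalent to $E|\xi|<\infty$. Then $cov(\arctan Y,\rho(t)\cdot\xi)=0$ for all $t$. The vectors $\rho(t)$ span $\mathbb R^p$, so $cov(\arctan Y,b\cdot\xi)=0$. But $E(\arctan Y\mid b\cdot\xi)$ is a strictly increasing function of the nonconstant variable $b\cdot\xi$, so this covariance is positive. \hfill$\square$

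\medskip
For Theorem \ref{thm3} we need one more result. Let $K_0(a,b)=E[\sgn(a\cdot D)\sgn(b\cdot D)]$, which is the function $K$ for $\varepsilon=0$.

\begin{proposition}\label{prop5}
Let $p\geq3$, and suppose that $\Pi_b=\{a:K_0(a,b)=0\}$ is a hyperplane for every $b\neq0$. Then there is a symmetric positive definite matrix $M$ such that $K_0(a,b)=0$ if and only if $a^TMb=0$. Moreover, the direction of $M^{-1/2}D$ is uniform.
\end{proposition}

\noindent\textbf{Proof}\\
For nonzero vectors, $a\in\Pi_b$ if and only if $b\in\Pi_a$, and $b\notin\Pi_b$. Regard $b\mapsto\Pi_b$ as a map from the projective space of lines in $\mathbb R^p$ to the projective space of hyperplanes.

Let $b$ be a nonzero combination of $b_1$ and $b_2$. If $0\neq a\in\Pi_{b_1}\cap\Pi_{b_2}$, then $\Pi_a$ contains $b_1$ and $b_2$, and hence $b$. Thus $\Pi_b\supseteq\Pi_{b_1}\cap\Pi_{b_2}$, and the map preserves collinearity. It is injective: if $\Pi_{b_1}=\Pi_{b_2}$ for linearly independent $b_1,b_2$, then their span meets this hyperplane in some $b\neq0$, and the inclusion gives $b\in\Pi_b$. It is surjective: a hyperplane with basis $a_1,\dots,a_{p-1}$ equals $\Pi_b$ for any nonzero $b\in\bigcap_j\Pi_{a_j}$.

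By the fundamental theorem of projective geometry \citep[Section 5.4]{berger}, a bijection that preserves collinearity between real projective spaces of the same dimension, at least two, is induced by an invertible linear map. So $\Pi_b=\{a:a^TMb=0\}$ for an invertible $M$. By symmetry, $M^Tb$ is parallel to $Mb$ for every $b$, so $M^T$ is a scalar multiple of $M$. Since $b^TMb\neq0$ for all $b\neq0$, the scalar is one and $M$ is definite. We may take $M$ positive definite.

Let $f$ be the density of the direction of $M^{-1/2}D$. It is even and belongs to the space $\mathcal N$ of integrable functions on the sphere $\mathbb S^{p-1}$ with
\[
\int f(u)\sgn(a\cdot u)\sgn(b\cdot u)\,du=0\qquad\text{whenever } a\cdot b=0 .
\]
This space is closed and invariant under rotations. For $p\geq3$, the spaces $\mathcal H_l$ of spherical harmonics of degree $l$ are irreducible and mutually inequivalent under rotations. The component $f_l$ of $f$ in $\mathcal H_l$ is thus an integral of rotations of $f$ against a multiple of the character of $\mathcal H_l$, and so $f_l\in\mathcal N$. If $f_l\neq0$, irreducibility gives $\mathcal H_l\subseteq\mathcal N$. We show that this inclusion fails for every even $l\geq2$.

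Let $P_l$ be the Legendre polynomial. On $\mathbb R^3$, the function
\[
\Psi(x)=|x|^{l-2}x_1x_2\ddot P_l(x_3/|x|)
\]
is a homogeneous harmonic polynomial of degree $l$, namely a standard solid harmonic of order two. Two integrations by parts give
\[
\int_{\mathbb S^2}\Psi(u)\sgn(u_1u_2)\,du=2\int_{-1}^1(1-y^2)\ddot P_l(y)\,dy=4\Big\{P_l(1)+P_l(-1)-\int_{-1}^1P_l\Big\}=8 .
\]
As a function of the first three coordinates, $\Psi$ is also harmonic on $\mathbb R^p$. By homogeneity, the integrals of $\Psi(u)\sgn(u_1u_2)$ over $\mathbb S^{p-1}$ and over $\mathbb S^2$ are both positive multiples of $E[\Psi(\zeta_1,\zeta_2,\zeta_3)\sgn(\zeta_1\zeta_2)]$. Hence $\Psi\notin\mathcal N$, and $f_l=0$. The components of odd degree vanish because $f$ is even. So $f$ is constant. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm3}}:

We first prove sufficiency. If $\xi$ is normal, then $a\cdot D$ is the sum of $c\,b\cdot D$ and an independent centered normal variable, where $c=cov(a\cdot\xi,b\cdot\xi)/var(b\cdot\xi)$. Conditioning on $b\cdot D$ shows that $K(a,b)$ has the sign of $c$. If $AD$ has a uniform direction, then $K_0(a,b)$ equals $1-2/\pi$ times the angle between $(A^{-1})^Ta$ and $(A^{-1})^Tb$. In both cases $\mathcal Z_b$ is a hyperplane. It cannot contain all the values of a basis, so the test is consistent.

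Conversely, suppose that the test is consistent for every basis and slope. By Proposition \ref{prop3}, every $m_b$ is linear. Let $m_b^0$ be the function of Proposition \ref{prop2} for $\varepsilon=0$. As $\delta\to\infty$, $K(a-xb,\delta b)\to K_0(a-xb,b)$ for each $x$. The left side changes sign at $x=\delta m_{\delta b}(a)$, and the limit changes sign strictly at $m_b^0(a)$. Hence $\delta m_{\delta b}(a)\to m_b^0(a)$, and $m_b^0$ is linear. Proposition \ref{prop5} now applies, and this proves (b).

In case (a), independence gives $K_0(a,b)=0$ for distinct coordinate vectors $a$ and $b$, so $M$ is diagonal. Thus $M^{-1/2}D$ has independent coordinates and a uniform direction. \cite{letac} proved that three or more independent real variables, each without an atom at zero, are normal if the vector they form has a uniform direction. So each $\xi_k-\xi_k'$ is normal. By the theorem of \cite{cramer}, independent summands of a normal variable are normal, and hence so is each $\xi_k$. \hfill$\square$

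\medskip\noindent
\textbf{Proof of Theorem \ref{thm4}}:

We use a symmetry to reduce the curve $\widetilde\tau$ to a single number, and then show that this number takes both signs.

\emph{Step 1: reduction.} Let $w_0=1$. Let $w_1$ and $w_2$ take the values $(1,1,-1,-1)$ and $(1,-1,1,-1)$ on the four quarters of $I$, and let $w_3=w_1w_2$. Let $\theta$ have period $1/4$, take values in $[0,1]$ and be positive inside each quarter. Put $\gamma_0=1$, and let $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ range over the convex set $\Delta$ of nonnegative vectors with sum less than one. With independent standard normal $\xi_0,\dots,\xi_3$, define
\[
X(t)=\theta(t)\sum_{k=0}^3\sqrt{\gamma_k}\,\xi_kw_k(t),\qquad Y=\xi_3+\varepsilon .
\]
The functions $\theta w_k$ are orthogonal. If $\gamma_3>0$, then $\xi_3=\langle X,\beta\rangle$ for $\beta=\theta w_3/(\sqrt{\gamma_3}\|\theta\|^2)$, and $\tau(t)$ has the sign of $w_3(t)$. Here and below, $t$ is interior to a quarter.

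For one subject, let $\mathbf G$ be the vector of observations, and put
\[
\mathbf w_k=(\theta(T_j)w_k(T_j))_{j\leq N},\quad \Sigma=\sigma^2\mathbf I+\sum_{k=0}^3\gamma_k\mathbf w_k\mathbf w_k^T,\quad \mathbf c_t=\sum_{k=0}^3\gamma_kw_k(t)\mathbf w_k .
\]
Then $\widetilde X(t)=\theta(t)\mathbf c_t^T\Sigma^{-1}\mathbf G$. The entries of $\mathbf c_t$ are almost surely positive, and $\sigma^2>0$. Given the design, $(\widetilde X(t),Y)$ is therefore a nondegenerate centered normal pair. The variance of $\widetilde X(t)$ is $\theta(t)^2\mathbf c_t^T\Sigma^{-1}\mathbf c_t$, and the covariance is $\theta(t)\sqrt{\gamma_3}\,\mathbf c_t^T\Sigma^{-1}\mathbf w_3$.

Permuting the quarters shows that, given $N$, the joint distribution of the $\mathbf w_k$ is invariant under
\begin{equation}\label{flip}
(\mathbf w_0,\mathbf w_1,\mathbf w_2,\mathbf w_3)\mapsto(\mathbf w_0,a_1\mathbf w_1,a_2\mathbf w_2,a_1a_2\mathbf w_3),\qquad a_1,a_2\in\{-1,1\}.
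\end{equation}
These maps leave $\Sigma$ unchanged. Put $\mathbf c=\sum_k\gamma_k\mathbf w_k$, $\ell=\mathbf c^T\Sigma^{-1}\mathbf w_3$ and $s=\mathbf c^T\Sigma^{-1}\mathbf c$. Apply the arcsine formula given the designs of two subjects, and then use \eqref{flip} with $a_k=w_k(t)$. We obtain
\[
\widetilde\tau(t)=w_3(t)F_\theta(\gamma),\qquad F_\theta(\gamma)=\frac2\pi E\arcsin\frac{\sqrt{\gamma_3}\,(\ell+\ell')}{\sqrt{2(1+\sigma_\varepsilon^2)(s+s')}} .
\]
By dominated convergence, $F_\theta$ is continuous on $\Delta$. In Steps 2 and 3 we take $\theta\equiv1$.

\emph{Step 2: a positive value.} Let $\gamma^+=(0,0,1/2)$. Choose $t_\pm$ with $w_3(t_\pm)=\pm1$, and put $D_\pm=\widetilde X(t_\pm)-\widetilde X'(t_\pm)$. We have $X(t_+)-X(t_-)=\sqrt2\,\xi_3$. So, given the designs and the observations of both curves, $Y-Y'$ is normal with mean $(D_+-D_-)/\sqrt2$. The conditional mean $\mu$ of $\sgn(Y-Y')$ thus has the sign of $D_+-D_-$. In
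\[
2F_1(\gamma^+)=\widetilde\tau(t_+)-\widetilde\tau(t_-)=E[\mu\,(\sgn D_+-\sgn D_-)],
\]
the integrand is nonnegative, and it is positive when $D_+D_-<0$.

With positive probability, the two designs together contain points with both signs of $w_3$. The covariance matrix between $(D_+,D_-)$ and two such observations has, up to signs, the columns $(3/2,1/2)^T$ and $(1/2,3/2)^T$. It is nonsingular, so $(D_+,D_-)$ is a nondegenerate normal pair given these designs. Hence $P(D_+D_-<0)>0$, and $F_1(\gamma^+)>0$.

\emph{Step 3: a negative value.} Since $N$ is bounded, the expectations over designs are finite sums. As $\gamma_3\downarrow0$, the ratio $F_1(\gamma)/\sqrt{\gamma_3}$ tends to a positive multiple of
\[
L(\gamma_1,\gamma_2)=E[\ell\,(s+s')^{-1/2}],\qquad\text{evaluated at }\gamma_3=0 .
\]
The function $L$ is smooth near the origin, and $L(\gamma_1,0)=L(0,\gamma_2)=0$ by \eqref{flip}. Writing $\partial_k=\partial/\partial\gamma_k$, we get $L(x,x)=x^2\{\partial_1\partial_2L(0,0)+o(1)\}$ as $x\to0$. We show that this mixed derivative is negative. For the rest of the calculation, $\gamma_3=0$ and expectations are conditional on $N$ and $N'$.

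For $k=1,2$, let $R_k=1-\mathbf c^T\Sigma^{-1}\mathbf w_k$. Then $\partial_k(\Sigma^{-1}\mathbf c)=R_k\Sigma^{-1}\mathbf w_k$, which gives
\[
\partial_k\ell=R_k\,\mathbf w_k^T\Sigma^{-1}\mathbf w_3,\qquad\partial_ks=1-R_k^2,\qquad\partial_1\partial_2s=2R_1R_2\,\mathbf w_1^T\Sigma^{-1}\mathbf w_2 .
\]
Let $\kappa=1/(\sigma^2+N)$ and $M_k=\mathbf w_0^T\mathbf w_k$. At $\gamma=0$ we have $\Sigma^{-1}=\sigma^{-2}(\mathbf I-\kappa\mathbf w_0\mathbf w_0^T)$, and so
\begin{gather*}
\ell=\kappa M_3,\qquad s=\kappa N,\qquad\partial_ks=2\kappa M_k-\kappa^2M_k^2,\\
\partial_1\ell=\sigma^{-2}(1-\kappa M_1)(M_2-\kappa M_1M_3),\\
\partial_1\partial_2s=2\sigma^{-2}(1-\kappa M_1)(1-\kappa M_2)(M_3-\kappa M_1M_2).
\end{gather*}
The formula for $\partial_2\ell$ follows by exchanging the indices $1$ and $2$. By \eqref{flip}, a monomial in $M_1,M_2,M_3$ has mean zero unless its three exponents have the same parity. Also $E(M_k^2)=E(M_1M_2M_3)=N$ for $k=1,2,3$. Expanding the products, we find at $\gamma=0$ that
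\begin{gather*}
E(\partial_1\ell\,\partial_2s)=E(\partial_2\ell\,\partial_1s)=E(\ell\,\partial_1\partial_2s)=2\kappa N(1-\kappa)/\sigma^2,\\
E(\ell\,\partial_1s\,\partial_2s)=4\kappa^3N,\qquad E(\ell\,\partial_1s)=E(\ell\,\partial_2s)=0 .
\end{gather*}
Moreover, $E\ell=0$ for all $\gamma_1,\gamma_2$, because each $\mathbf w_k^T\Sigma^{-1}\mathbf w_3$ with $k\leq2$ changes sign under one of the maps \eqref{flip}. All the derivatives of $\ell$ therefore have mean zero.

Now differentiate $\ell\,(s+s')^{-1/2}$. By the last two facts and the independence of the subjects, the term containing $\partial_1\partial_2\ell$ and all terms containing a derivative of $s'$ have mean zero. With $B=\kappa N+\kappa'N'$, what remains is
\begin{align*}
E\,\partial_1\partial_2\{\ell\,(s+s')^{-1/2}\}&=-\frac12B^{-3/2}\,\frac{6\kappa N(1-\kappa)}{\sigma^2}+\frac34B^{-5/2}\,4\kappa^3N\\
&=-\frac{3\kappa N}{B^{3/2}}\Big\{\frac{1-\kappa}{\sigma^2}-\frac{\kappa^2}{B}\Big\}.
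\end{align*}
Here $(1-\kappa)/\sigma^2=\kappa(\sigma^2+N-1)/\sigma^2\geq\kappa$, whereas $\kappa^2/B<\kappa/N\leq\kappa$. The expression is thus negative for all $N$ and $N'$, and $\partial_1\partial_2L(0,0)<0$. Choosing first $x>0$ and then $\gamma_3>0$ small gives $\gamma^-=(x,x,\gamma_3)\in\Delta$ with $F_1(\gamma^-)<0$.

\emph{Step 4: smoothing.} Choose $\theta$ infinitely differentiable, vanishing to infinite order at the multiples of $1/4$, and equal to one outside a subset of $I$ of measure $\eta\leq1/2$. Then $X$ has infinitely differentiable paths, and $E\|X\|^2=\|\theta\|^2\sum_{k=0}^3\gamma_k$ lies in $[1/2,2]$. The integrands in $F_\theta$ and $F_1$ agree unless a design point falls in the exceptional set, so $|F_\theta-F_1|\leq4\eta E(N)$. For small $\eta$ we therefore have $F_\theta(\gamma^-)<0<F_\theta(\gamma^+)$.

The model with $\gamma=\gamma^-$ has $\tau(t)\widetilde\tau(t)<0$. By continuity, $F_\theta$ vanishes at an interior point of the segment from $\gamma^-$ to $\gamma^+$. All the coordinates of that point are positive, so the corresponding process has rank four, $\tau(t)\neq0$ and $\widetilde\tau(t)=0$. The pair $(\widetilde X(t),Y)$ has a density by Step 1, and Proposition \ref{prop1} gives the statements about the two tests. \hfill$\square$

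\begin{thebibliography}{99}

\bibitem[Berger(1987)]{berger} Berger, M. (1987). \emph{Geometry I}. Springer, Berlin.

\bibitem[Bergsma and Dassios(2014)]{bergsma} Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli} 20, 1006--1028.

\bibitem[Cardot et al.(2003)]{cardot} Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. \emph{Scandinavian Journal of Statistics} 30, 241--255.

\bibitem[Chen and Shepp(1983)]{chen} Chen, R. and Shepp, L. A. (1983). On the sum of symmetric random variables. \emph{The American Statistician} 37, 237.

\bibitem[Cram\'er(1936)]{cramer} Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Mathematische Zeitschrift} 41, 405--414.

\bibitem[Eaton(1986)]{eaton} Eaton, M. L. (1986). A characterization of spherical distributions. \emph{Journal of Multivariate Analysis} 20, 272--276.

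\bibitem[Ferguson(1962)]{ferguson} Ferguson, T. S. (1962). A representation of the symmetric bivariate Cauchy distribution. \emph{Annals of Mathematical Statistics} 33, 1256--1266.

\bibitem[Grend\'ar(2026)]{grendar} Grend\'ar, M. (2026). Detection coherence of tests. arXiv:2608.11177.

\bibitem[Harris(1960)]{harris} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.

\bibitem[Jadhav and Ma(2019)]{jadhav} Jadhav, S. and Ma, S. (2019). Kendall's Tau for functional data analysis. arXiv:1912.03725.

\bibitem[Kakutani and Mackey(1944)]{kakutani} Kakutani, S. and Mackey, G. W. (1944). Two characterizations of real Hilbert space. \emph{Annals of Mathematics} 45, 50--58.

\bibitem[Letac(1981)]{letac} Letac, G. (1981). Isotropy and sphericity: some characterisations of the normal distribution. \emph{Annals of Statistics} 9, 408--417.

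\bibitem[Li et al.(2012)]{li} Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. \emph{Annals of Statistics} 40, 1846--1877.

\bibitem[Lindskog et al.(2003)]{lindskog} Lindskog, F., McNeil, A. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In \emph{Credit Risk: Measurement, Evaluation and Management}, 149--156. Physica, Heidelberg.

\bibitem[Pinelis(2007)]{pinelis} Pinelis, I. (2007). On the non-degeneracy of Kendall's and Spearman's correlation coefficients. arXiv:0711.3400.

\bibitem[Puccetti et al.(2017)]{puccetti} Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2017). Centers of probability measures without the mean. arXiv:1704.02660.

\bibitem[Sen(1968)]{sen} Sen, P. K. (1968). Estimates of the regression coefficient based on Kendall's tau. \emph{Journal of the American Statistical Association} 63, 1379--1389.

\bibitem[Whitmeyer(2026)]{whitmeyer} Whitmeyer, M. (2026). What to expect when you're expecting. arXiv:2606.30400.

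\bibitem[Yao et al.(2005)]{yao} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association} 100, 577--590.

\end{thebibliography}

\end{document}
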